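# ONE TEST WEIGHT IS ENOUGH: FALSE COVERAGE PROPORTION CONTROL WITHOUT SPLITTING THE CONFIDENCE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-sample bounds on the False Coverage Proportion (FCP) of Weighted Conformal Prediction charge calibration error and test error to separate parts of the confidence budget. This paper asks whether the two errors can instead be convolved, with the fixed test weight as the only correction. For a Poisson number of calibration points, they can. With the test weight placed at $+\infty$, the FCP exceeds its target with probability at most $\delta$. With the weight at $-\infty$, it does so with probability at least $\delta$. Both statements hold for every batch size and every shift transported by a bounded weight. For $n$ calibration and $m$ test points, discarding a vanishing fraction of the calibration data gives a failure probability between $\delta-O(\sqrt{\min(m,n)}/n)$ and $\delta$. The test weight cannot be reduced by any constant factor, and the usual covariate-dependent test weight can make the rule fail with probability arbitrarily close to one. The proof rests on an exact representation of independent thinning as a mixture of monotone chains.

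## 1 INTRODUCTION

Conformal Prediction (CP) turns calibration scores into prediction sets with marginal coverage. When sets are issued for a whole batch, the relevant error is the fraction that miss their labels, the *False Coverage Proportion* (FCP). Under exchangeability its law is given by a Pólya urn (Gazin et al., 2024), which accounts for calibration and test randomness together.

Under Distribution Shift, reweighting restores marginal coverage (Tibshirani et al., 2019), but the urn is lost. Anonymous (2026), called *the source paper* below, obtains finite-sample FCP guarantees by bounding the two errors separately and optimizing the split $\delta=\delta_{\rm cal}+\delta_{\rm test}$. It also gives all test points one fixed weight $w_\infty$, a convention it adopts for tractability.

These two choices suggest a question. In marginal CP, the test weight is the entire finite-sample correction. **Can the fixed test weight also be the entire correction for the FCP, so that the budget need not be split?**

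**Contribution.** I answer this question for a prescribed FCP target.

1. Section 3 explains the cost of existing approaches and why convolution is not automatically valid.
2. Section 4 proves that a convolved rule is exact up to the position of the test weight. It also shows that the rule fails with a smaller or covariate-dependent test weight.
3. Section 5 solves the source paper's fixed-target inverse FCP problem, with a two-sided bound on the failure probability.
4. Section 6 shows that the selected level has the margin given by the central limit theorem.

Section 2 fixes the setting. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

**Distribution Shift.** The score function and the weight function $w$ are fixed. Write $S_k$ and $W_k=w(X_k)$ for calibration scores and weights, and $T_1,\dots,T_m$ for test scores.

**Assumption 2.1.** *Calibration points are i.i.d. from $P_{\rm cal}$, test points are i.i.d. from $P_{\rm test}$, and the two samples are independent. The test score CDF $F_{\rm test}$ is continuous.*

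**Assumption 2.2.** *We have $0\le w\le\varepsilon_w<\infty$ and*
$$F_{\rm test}(t)=\mathbb E_{\rm cal}[w(X)\mathbf 1\{S\le t\}]\qquad\text{for all }t\in\mathbb R.$$

**Discussion of the assumptions.** These follow from Assumptions 2.2, 2.3 and 5.2 of the source paper after scaling $w$ to have mean $\mu_w=1$. They cover Covariate Shift with a bounded likelihood ratio, as well as that paper's Score-Transport Shift. As in its bounds, $\mu_w$ and $\varepsilon_w$ are treated as known.

**Weighted CP and the FCP.** With $n$ calibration points, the weighted conformal set at level $\alpha$ contains the labels whose score $s$ satisfies
$$p(s):=\frac{w_\infty+\sum_{k\le n}W_k\mathbf 1\{S_k\ge s\}}{w_\infty+\sum_{k\le n}W_k}>\alpha. \tag{1}$$
This set has the form $\{s\le t\}$, and its FCP is
$$\mathrm{FCP}(t):=\frac1m\sum_{j\le m}\mathbf 1\{T_j>t\}.$$
Given $\beta,\delta\in(0,1)$, the *inverse FCP problem* is to select a level, or equivalently a threshold $\hat t$, with $\mathbb P(\mathrm{FCP}(\hat t)>\beta)\le\delta$.

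**The critical test score.** Let $r=\lfloor\beta m\rfloor+1$, and let $T^\star$ be the $r$-th largest test score. Then
$$\mathrm{FCP}(t)>\beta\iff T^\star>t,\qquad U:=1-F_{\rm test}(T^\star)\sim\mathrm{Beta}(r,m+1-r). \tag{2}$$
Since $1\le r\le m$, the density of $U$ is bounded and log-concave. Its variance is
$$v_m=\frac{r(m+1-r)}{(m+1)^2(m+2)}\ge\frac{\beta(1-\beta)}{12m}.$$

## 3 LIMITATIONS OF EXISTING APPROACHES

**Splitting the budget.** Under Covariate Shift, the source paper selects the level
$$\left(\beta-\frac{\varepsilon_w}{1+w_\infty/n}\sqrt{\frac{\log(1/\delta_{\rm cal})}{2n}}-\sqrt{\frac{\log(1/\delta_{\rm test})}{2m}}\right)_+. \tag{3}$$
This is zero whenever $2m\beta^2\le\log(1/\delta)$, however large $n$ is. Sharper calibration bounds (Pournaderi, 2026a) help, but the split has its own cost. Suppose both errors are exactly Gaussian with equal variance, and $\delta=0.1$. The best split then needs $\sqrt2\,z_{0.95}/z_{0.9}\approx1.8$ times the correct margin, where $z_x$ is the standard normal $x$-quantile.

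**Rejection sampling.** Keeping each calibration point with probability $W_k/\varepsilon_w$ restores exchangeability (Park et al., 2021; Lee et al., 2024). It retains only about $n/\varepsilon_w$ points.

**Why convolution needs a proof.** The calibration error matters at the random threshold $T^\star$, and its law changes with the threshold. Exact inference at each fixed threshold is therefore not enough.

For example, let $G_1,G_2$ be independent standard normals. Let the test error be $G_1$ and the calibration error be $\sigma G_2$, where the observed scale $\sigma$ depends on $G_1$. The convolved rule fails when $G_1+\sigma G_2>z_{1-\delta}\sqrt{1+\sigma^2}$. Take $\sigma=0$ if $G_1>z_{1-\delta}$, and let $\sigma\to\infty$ otherwise. The failure probability tends to $2\delta-\delta^2$.

## 4 MAIN THEORETICAL GUARANTEES

**Notation.** In this section the calibration size is $N\sim\mathrm{Poisson}(L)$, independent of the observations. Let $E_0,E_1,\dots$ be unit exponentials and let $U^*$ be a copy of $U$, all independent of each other and of the data. Write $\mathbb P^*$ for probability over these auxiliary variables. Define
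$$Z_k(t):=W_k\big(\mathbf 1\{S_k>t\}-\beta\big),\qquad H(t):=\sum_{k\le N}Z_k(t)E_k-L(U^*-\beta).$$
The multipliers simulate calibration error, and $U^*$ simulates test error. Adding one point of weight $w_\infty$ with score $+\infty$ or $-\infty$ gives
$$q^+(t):=\mathbb P^*\big(H(t)+(1-\beta)w_\infty E_0>0\big),\qquad q^-(t):=\mathbb P^*\big(H(t)-\beta w_\infty E_0>0\big). \tag{4}$$
Both are nonincreasing, right-continuous step functions of $t$, computable from the calibration data. Set
$$\hat t^{\pm}:=\inf\{t\in\mathbb R:q^\pm(t)\le\delta\}\in[-\infty,\infty].$$

**Main Results.** The two positions of the test weight bracket the nominal failure probability.

**Theorem 4.1 (Exactness up to the test weight).** *Suppose Assumptions 2.1 and 2.2 hold and $w_\infty\ge\varepsilon_w$. For all $L>0$, $m\ge1$ and $\beta,\delta\in(0,1)$,*
$$\mathbb P\big(\mathrm{FCP}(\hat t^+)>\beta\big)\ \le\ \delta\ \le\ \mathbb P\big(\mathrm{FCP}(\hat t^-)>\beta\big).$$

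The proof is in Appendix B.2. The second inequality holds for every shift, not only a worst-case one. Whatever slack the valid rule has is used up by moving a single point of weight $w_\infty$.

The next result shows that the convention for $w_\infty$ matters.

**Proposition 4.2 (The fixed test weight is needed).** *Fix $\beta,\delta\in(0,1)$. Consider the supremum of the failure probability of $\hat t^+$ over $L$, $m$ and Covariate Shifts with bounded oracle weight.*

1. *If $w_\infty=\kappa\sup w$ with $0<\kappa<1$, the supremum is at least $\delta^\kappa>\delta$.*
2. *If each test point $x$ uses its own threshold, computed with $w_\infty=w(x)$, the supremum is $1$.*

The proof is in Appendix B.3.

**The structural result.** Theorem 4.1 comes from a finite identity. Let $\xi$ have a positive, continuous, log-concave density. Consider finitely many *sites* $k$ with nonzero real sizes $a_k$. For a set $I$ of sites, put
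$$\Xi_I^a:=\xi+\sum_{k\in I}a_kE_k,\qquad K^a(I):=\mathbb P(\Xi^a_I>0),$$
where all the variables are independent.

A *chain* is a sequence $\mathbf I=(I_0,\dots,I_d)$ in which each step adds one positive site or deletes one negative site. Thus $K^a$ increases along a chain. Step $i$ has *output* $V_i:=I_{i-1}\cap I_i$ and *mass* $\pi_i:=K^a(I_i)-K^a(I_{i-1})$. Let $\mathsf M^a_{\mathbf I}$ be the subprobability measure that gives mass $\pi_i$ to $V_i$ for each $i$.

**Theorem 4.3 (Thinning is a mixture of chains).** *Let $p_k\in(0,1)$ and $y_k=a_k/p_k$. Let $\mathrm{Thin}$ be the Markov kernel that keeps each site $k$ of a set independently with probability $p_k$. For every chain $\mathbf I$ there is a random chain $\mathbf I'$ such that*
$$\mathrm{Thin}\big(\mathsf M^a_{\mathbf I}\big)=\mathbb E\big[\mathsf M^y_{\mathbf I'}\big].$$

The proof is in Appendix B.1. In the application, $\mathbf I$ lowers the threshold through the population, and the left side approximates the law of the calibration sample seen from $T^\star$. For each chain on the right side, validity reduces to a telescoping sum.

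## 5 PRACTICAL CALIBRATION AND THE INVERSE FCP PROBLEM

Now let the calibration size $n>1/\delta$ be fixed.

**Algorithm 1 (Selection of the miscoverage level).**

1. Set $L=n-\sqrt{2n\log n}$ and draw $N\sim\mathrm{Poisson}(L)$.
2. Compute $q^+$ in (4) from the first $\min(N,n)$ calibration points.
3. Set $\hat t=\inf\{t:q^+(t)\le\delta-1/n\}$.
4. Return $\hat\alpha=0$ if $\hat t=+\infty$, and otherwise
$$\hat\alpha=\frac{w_\infty+\sum_{k\le n}W_k\mathbf 1\{S_k>\hat t\}}{w_\infty+\sum_{k\le n}W_k}.$$

A finite $\hat t$ is a calibration score with positive weight. Hence $p(s)>\hat\alpha$ if and only if $s\le\hat t$, and the algorithm selects one of the ordinary weighted conformal sets (1).

**Corollary 5.1 (Two-sided inverse guarantee).** *Suppose Assumptions 2.1 and 2.2 hold and $w_\infty\ge\varepsilon_w$. Let $\beta_*=\min(\beta,1-\beta)$. Then Algorithm 1 satisfies*
$$\delta-\frac{w_\infty}{\sqrt{L^2v_m+L\beta_*^2/2}}-e^{-L/(8\varepsilon_w^2)}-\frac2n\ \le\ \mathbb P\big(\mathrm{FCP}(\hat t)>\beta\big)\ \le\ \delta.$$

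The proof is in Appendix B.4. For fixed $\beta$ and $w_\infty$, the gap is $O(\sqrt{\min(m,n)}/n)$, uniformly over shifts. For a fixed batch size it is $O(1/n)$, including at targets for which (3) is zero.

**Remark 5.2 (Monte Carlo).** Simulation preserves the upper bound. Draw the auxiliary variables $R$ times, using the same draws for every $t$. Replace $q^+(t)$ by $(1+C(t))/(R+1)$, where $C(t)$ counts the draws in which its defining event occurs.

Given the data, $C(T^\star)\sim\mathrm{Bin}(R,q^+(T^\star))$. By (9) below, $q^+(T^\star)$ stochastically dominates a uniform variable in the Poisson model. Hence $C(T^\star)$ dominates the uniform law on $\{0,\dots,R\}$, and the first inequality of (9) also holds for the simulated quantity. The cost is $O(n\log n+nR)$.

## 6 ASYMPTOTIC STUDY

Define
$$\sigma^2(u):=\mathbb E_{\rm cal}\Big[w(X)^2\big(\mathbf 1\{1-F_{\rm test}(S)<u\}-\beta\big)^2\Big],\qquad s_{n,m}^2:=\frac{\sigma^2(\beta)}n+\frac{\beta(1-\beta)}m.$$

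**Theorem 6.1 (Margin of Algorithm 1).** *Under the assumptions of Corollary 5.1, fix the distributions, $w$, $w_\infty$, $\beta$ and $\delta$. As $n,m\to\infty$ at any relative rate,*
$$(\beta-\hat\alpha)/s_{n,m}\to z_{1-\delta}\quad\text{in probability}.$$

The proof is in Appendix B.5. Table 1 compares the three finite-sample valid methods.

**Table 1: First-order margin $\beta-\hat\alpha$.**

| Method | Margin |
|---|---|
| Source paper | $\varepsilon_w\sqrt{\log(1/\delta_{\rm cal})/(2n)}+\sqrt{\log(1/\delta_{\rm test})/(2m)}$ |
| Rejection sampling with the exact urn | $z_{1-\delta}\sqrt{\varepsilon_w\beta(1-\beta)/n+\beta(1-\beta)/m}$ |
| Algorithm 1 | $z_{1-\delta}\sqrt{\sigma^2(\beta)/n+\beta(1-\beta)/m}$ |

Since $w^2\le\varepsilon_ww$, we have $\sigma^2(\beta)\le\varepsilon_w\beta(1-\beta)$. The inequality is strict unless $w\in\{0,\varepsilon_w\}$ almost surely.

For illustration, take the source paper's $n=10{,}000$, $m=500$ and $\delta=0.1$, together with $\beta=0.1$ and $w_\infty=\varepsilon_w=2.5$. Formula (3) gives a level below $0.026$ for every split. The last row of Table 1 gives about $0.082$, even at the largest possible variance. These figures evaluate the formulas and are not simulation results.

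## 7 CONCLUSION

Calibration and test errors can be convolved in finite samples, and one fixed test weight is the correction that makes this valid. Three limitations remain. The guarantee concerns a prescribed $\beta$ and is not simultaneous over targets. The weight must be normalized and must transport the score law exactly. Finally, Algorithm 1 is randomized and omits about $\sqrt{2n\log n}$ points when choosing its threshold. I have not proved validity without that step.

## A BACKGROUND

**Related work on weighted coverage.** Gazin (2024) derives the Gaussian limit of the weighted FCP, and notes that $w_\infty\ge\sup w$ gives marginal validity. Pournaderi (2026a) bounds calibration-conditional coverage in finite samples using a variance proxy. Pournaderi (2026b) gives asymptotically exact multiplier bootstraps for that coverage, with approximation rates.

The variance $\sigma^2(\beta)$ is known from those works. The new point is that the resulting FCP margin is attained with no approximation error in the validity guarantee. I do not claim optimality among all procedures, since control variates can lower this variance (Pournaderi, 2026b).

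**Origins of the rule.** Exponential multipliers are the Bayesian bootstrap of Rubin (1981), which Lou and Luo (2026) adapt to Weighted CP to obtain a posterior for the threshold. Adding one maximal weight to a weighted Poisson sum appears in Fay and Feuer (1997). Combining two samples through auxiliary random variables is the idea behind the melded intervals of Fay et al. (2015).

**Comparison with Vlassis and Thomas (2026).** The closest mathematical result is their proof of Gaffke's (2005) conjecture; see also Ming et al. (2026, Theorem 2.1). It states that, for independent nonnegative $Y_i$ with means at most one, $\mathbb P^*(\sum_i(Y_i-1)E_i\le E_0)$ is a valid p-value.

That theorem gives inference on miscoverage at a fixed threshold, which is insufficient here for the reason given in Section 3. I do not invoke it, but I borrow an idea from its proof: insert variables into a random chain one at a time, and use log-concavity to make the insertion probabilities nonnegative. Theorem 4.3 is an identity that holds for any starting chain and allows independent log-concave noise. These features accommodate the random threshold and give both sides of Theorem 4.1.

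## B THEORETICAL PROOFS

### B.1 Proof of the Chain Representation (Theorem 4.3)

Let $f_I^a$ be the density of $\Xi_I^a$. It is positive, continuous and log-concave, because convolution preserves these properties.

**Three identities.** First, let $\Xi$ have such a density $f$, let $E$ be an independent unit exponential, and let $c\ne0$. Then
$$\mathbb P(\Xi+cE>0)-\mathbb P(\Xi>0)=c\,f_{\Xi+cE}(0). \tag{5}$$
For $c>0$, both sides equal $\int_{-\infty}^0f(x)e^{x/c}dx$. The case $c<0$ follows by reflection. Hence, if step $i$ moves site $j$,
$$\pi_i=|a_j|\,f^a_{I_{i-1}\cup I_i}(0). \tag{6}$$

Second, $f_{\Xi+cE}(z)/f(z)=\mathbb E[f(z-cE)/f(z)]$. By log-concavity, this is nondecreasing in $z$ for $c>0$ and nonincreasing for $c<0$. Thus $f^a_{I_i}/f^a_{I_{i-1}}$ is a nondecreasing function at every step of a chain. In particular,
$$f^a_{I_i}(-x)/f^a_{I_i}(0)\ \text{ is nonincreasing in $i$, for every }x>0. \tag{7}$$

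Third, let $E'$ be another unit exponential and let $\eta\sim\mathrm{Bernoulli}(1-p)$, all independent. Comparing characteristic functions gives
$$yE\overset d=pyE+\eta yE'. \tag{8}$$

**Reduction to one site.** It suffices to thin one site $k$, with $p=p_k$, while replacing its size $a_k$ by $y=a_k/p$. Call the new size vector $b$. The theorem follows by applying this operation to the sites in turn, each time to every chain in the current finite mixture.

We may also assume $a_k>0$. Otherwise, negate $\xi$ and all sizes and reverse the chain, which changes neither outputs nor masses.

**Construction.** Define
$$\lambda_i:=\begin{cases}p\,f^a_{I_i}(0)/f^b_{I_i}(0),&k\in I_i,\\0,&k\notin I_i.\end{cases}$$
When $k\in I_i$, identity (8) gives
$$\frac1{\lambda_i}=1+\frac{1-p}p\,\mathbb E\left[\frac{f^a_{I_i}(-yE')}{f^a_{I_i}(0)}\right].$$
A positive site is never deleted, so (7) implies $0\le\lambda_0\le\dots\le\lambda_d\le1$.

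Draw $\Theta$ uniformly from $(0,1)$. Put $\tilde I_i=I_i$ if $\Theta\le\lambda_i$, and $\tilde I_i=I_i\setminus\{k\}$ otherwise. Join $\tilde I_{i-1}$ to $\tilde I_i$ by a *block* of at most two steps:

- If the original step $i$ adds $k$, add $k$ when $\Theta\le\lambda_i$, and otherwise do nothing.
- If it moves $j\ne k$, move $j$. When $\lambda_{i-1}<\Theta\le\lambda_i$, also add $k$ while $j$ is absent, that is, before adding $j$ or after deleting $j$.

The blocks concatenate to a chain $\mathbf I'$.

**Verification.** If $k\in I_i$, two applications of (5) give
$$\mathbb E K^b(\tilde I_i)=K^a(I_i\setminus\{k\})+\lambda_iy f^b_{I_i}(0)=K^a(I_i\setminus\{k\})+a_kf^a_{I_i}(0)=K^a(I_i).$$
The equality of the two ends is immediate if $k\notin I_i$. Therefore block $i$ has expected total mass $\pi_i$.

Every output of this block is $V_i$ or $V_i\setminus\{k\}$. If $k\notin V_i$, the block thus contributes expected mass $\pi_i$ at $V_i$, as thinning requires.

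Suppose $k\in V_i$, so that step $i$ moves some $j\ne k$. Let $i^*\in\{i-1,i\}$ be the index with $j\in I_{i^*}$. The block outputs $V_i$ exactly when $k$ is present while $j$ moves, which is the event $\Theta\le\lambda_{i^*}$. By (6), the expected mass at $V_i$ is
$$\lambda_{i^*}|a_j|f^b_{I_{i^*}}(0)=p\,|a_j|f^a_{I_{i^*}}(0)=p\,\pi_i.$$
The remaining $(1-p)\pi_i$ lies at $V_i\setminus\{k\}$. This is exactly the thinning of the original step. Summing over $i$ completes the proof. □

### B.2 Proof of Exactness up to the Test Weight (Theorem 4.1)

For real $t$, we have $q^\pm(t)\le\delta$ if and only if $t\ge\hat t^\pm$. Also, $T^\star$ has a continuous law and is independent of $\hat t^\pm$. By (2), it suffices to prove
$$\mathbb P\big(q^+(T^\star)\le x\big)\le x\le\mathbb P\big(q^-(T^\star)\le x\big),\qquad x\in(0,1). \tag{9}$$

**Step 1: the finite inequality.** Put $h=(1-\beta)w_\infty$ and $\ell=\beta w_\infty$. In the setting of Theorem 4.3, suppose $-\ell\le y_k\le h$ for all $k$. Define
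$$Q^+(V):=\mathbb P(\Xi^y_V+hE_0>0),\qquad Q^-(V):=\mathbb P(\Xi^y_V-\ell E_0>0).$$
At every step of every chain, whether an addition or a deletion,
$$Q^-(V_i)\le K^y(I_{i-1})\le K^y(I_i)\le Q^+(V_i).$$
The intervals $(K^y(I_{i-1}),K^y(I_i)]$ are disjoint, and their lengths are the masses. Those with $Q^+(V_i)\le x$ lie in $[0,x]$, and those with $Q^-(V_i)\ge x$ lie in $[x,1]$. Averaging over chains by Theorem 4.3 yields
$$\mathrm{Thin}(\mathsf M^a_{\mathbf I})\{Q^+\le x\}\le x,\qquad \mathrm{Thin}(\mathsf M^a_{\mathbf I})\{Q^-\ge x\}\le1-x. \tag{10}$$

**Step 2: discretization.** Let $U_k=1-F_{\rm test}(S_k)$. The pairs $(U_k,W_k)$ with $k\le N$ and $W_k>0$ form a Poisson process $\Pi$ on $[0,1]\times(0,\varepsilon_w]$, independent of $U$. Its intensity $\nu$ has total mass at most $L$. Assumption 2.2 and the probability integral transform give
$$\int w\,\mathbf 1\{u\le v\}\,\nu(du,dw)=Lv,\qquad 0\le v\le1. \tag{11}$$
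In particular, the first marginal of $\nu$ has no atoms. Almost surely, the points of $\Pi$ have distinct first coordinates, none equal to $U$, and
$$Z_k(T^\star)=W_k(\mathbf 1\{U_k<U\}-\beta).$$

Partition $(0,1]\times(0,\varepsilon_w]$ into $J\times J$ equal half-open cells, and discard the cells of $\nu$-measure zero. Then $\rho_J:=\max_C\nu(C)\to0$ as $J\to\infty$. Let $(u_C,w_C)$ be the upper right corner of cell $C$.

Give $C$ two sites, with
$$y_{C^+}=(1-\beta)w_C,\qquad y_{C^-}=-\beta w_C,\qquad p_{C^\pm}=p_C:=1-e^{-\nu(C)},$$
and set $a_k=p_ky_k$. These sizes satisfy the bounds of Step 1.

Start a chain at the set of all negative sites. Visit the cells in nondecreasing order of $u_C$, deleting $C^-$ and then adding $C^+$. Let $x_i$ be the value of $u_C$ visited at step $i$, with $x_0=0$. By (11), every column contains a retained cell, so $x_d=1$ and $x_i-x_{i-1}\le1/J$.

Finally, take $\xi=-L(U-\beta)+G/J$, with $G$ an independent standard normal. Its density is positive, continuous and log-concave.

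**Step 3: the chain locates $U$.** Using fresh exponentials, set $\Sigma_i=\sum_{k\in I_i}a_kE_k$. This is nondecreasing in $i$. We have
$$\sum_C\Big|w_Cp_C-\int_Cw\,d\nu\Big|\le L\varepsilon_w(\rho_J+1/J),\qquad \sum_ka_k^2\le L\varepsilon_w^2\rho_J.$$
The first bound and (11) show that $\mathbb E\Sigma_i$ differs from
$$(1-\beta)Lx_i-\beta L(1-x_i)=L(x_i-\beta)$$
by $o(1)$, uniformly in $i$. Using the second bound, apply Chebyshev's inequality to $\Sigma_0$ and Kolmogorov's maximal inequality to $\Sigma_i-\Sigma_0$. This gives
$$\max_{0\le i\le d}\big|\xi+\Sigma_i-L(x_i-U)\big|\to0\quad\text{in probability}.$$

Let $\tau$ be the step with $\xi+\Sigma_{\tau-1}\le0<\xi+\Sigma_\tau$, if there is one. Then $\mathbb P(\tau=i)=\pi_i$. Since $0<U<1$, this step exists with probability tending to one, and $x_\tau\to U$ in probability.

**Step 4: thinning gives the sample.** When $\tau$ exists, let $A_J$ consist of the sites in $V_\tau$ whose cells contain a point of $\Pi$. No output contains both sites of a cell. Cells are occupied independently with probabilities $p_C$, and independently of $\tau$. Hence the subprobability law of $A_J$ is exactly $\mathrm{Thin}(\mathsf M^a_{\mathbf I})$.

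With probability tending to one, the points of $\Pi$ lie in distinct cells and all satisfy $|U_k-U|>|x_\tau-U|+2/J$. On this event, $A_J$ has one site per point, and that site's $y$-size is within $\varepsilon_w/J$ of $Z_k(T^\star)$. If $g$ bounds the density of $LU^*$, then on the same event
$$|Q^\pm(A_J)-q^\pm(T^\star)|\le g\,(N\varepsilon_w+1)/J.$$

Thus $Q^\pm(A_J)\to q^\pm(T^\star)$ in probability. By (10) and the portmanteau theorem,
$$\mathbb P(q^+(T^\star)<x)\le x,\qquad \mathbb P(q^-(T^\star)>x)\le1-x.$$
Taking limits from above in the first inequality proves (9). □

### B.3 Proof that the Fixed Test Weight Is Needed (Proposition 4.2)

Fix $\theta>0$ and $\eta\in(0,1)$. Let $L\to\infty$, with $m=\lceil L\rceil$, $B=L^{3/4}$ and $u_0=\theta B/L$. Let the test covariate be uniform on $[0,1]$, and give the calibration covariate density $1/w$, where
$$w(x)=B\quad(x\le u_0),\qquad w(x)=\frac{1-u_0}{1-\theta/L}\le1\quad(x>u_0).$$
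In both populations let the score be the label $Y=1-X$. This is a Covariate Shift with oracle weight $w$.

With probability $e^{-\theta}$, no calibration point has weight $B$. Condition on this event, which leaves the Poisson process of the other points unchanged.

Put $x_0=\beta+\eta(1-\beta)u_0$ and $t_0=1-x_0$. The sum $\sum_kZ_k(t_0)E_k$ has variance at most $2L$ and mean
$$L\big[(x_0-u_0)-\beta(1-u_0)\big]=-(1-\beta)(1-\eta)\theta B.$$
Also $L(U^*-\beta)=O_{\mathbb P}(\sqrt L)$. Therefore
$$H(t_0)/B\to-(1-\beta)(1-\eta)\theta\quad\text{in probability}. \tag{12}$$
Moreover, $\mathrm{FCP}(t_0)=x_0+O_{\mathbb P}(L^{-1/2})$. This exceeds $\beta$ with probability tending to one, since $x_0-\beta$ has order $L^{-1/4}$.

*Part 1.* With $w_\infty=\kappa B$, (12) gives $q^+(t_0)\to e^{-(1-\eta)\theta/\kappa}$ in probability. If $\theta>\kappa\log(1/\delta)/(1-\eta)$, then $\hat t^+\le t_0$ with conditional probability tending to one. The unconditional failure probability thus has limit inferior at least $e^{-\theta}$. Let $\theta$ decrease to its bound, and then let $\eta\to0$, to obtain $\delta^\kappa$.

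*Part 2.* For test points with $x>u_0$, the test weight is at most one, so (12) gives $q^+(t_0)\to0$. For those with $x\le u_0$, the test weight is $B=o(L)$ and $H(1-u_0)/L\to-\beta$, so $q^+(1-u_0)\to0$.

Thus, with conditional probability tending to one, all test points with $x<x_0$ are miscovered. The failure probability has limit inferior at least $e^{-\theta}$ for every $\theta>0$. □

### B.4 Proof of the Two-Sided Inverse Guarantee (Corollary 5.1)

The Poisson Chernoff bound gives $\mathbb P(N>n)\le e^{-(n-L)^2/(2n)}=1/n$. Extend the calibration sample to an infinite i.i.d. sequence. On $\{N\le n\}$, Algorithm 1 agrees with the Poisson rule at level $x=\delta-1/n$. Their failure probabilities differ by at most $1/n$, so Theorem 4.1 gives the upper bound.

For the lower bound, work in the Poisson model. A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5). Given the data, $H(t)$ is log-concave with variance
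$$L^2v_m+\sum_kZ_k(t)^2\ge L^2v_m+\beta_*^2Y,\qquad Y:=\sum_{k\le N}W_k^2.$$
Consequently, for every $t$,
$$q^+(t)-q^-(t)=\mathbb P^*\big(-hE_0<H(t)\le\ell E_0\big)\le\frac{w_\infty}{\sqrt{L^2v_m+\beta_*^2Y}}.$$

Let $\mu_2=\mathbb E_{\rm cal}w^2\ge1$. For $\theta>0$,
$$\log\mathbb Ee^{-\theta Y}=L\,\mathbb E_{\rm cal}(e^{-\theta w^2}-1)\le-\theta L\mu_2+\theta^2\varepsilon_w^2L\mu_2/2.$$
Taking $\theta=1/(2\varepsilon_w^2)$ in Markov's inequality gives
$$\mathbb P(Y<L/2)\le\mathbb P(Y\le L\mu_2/2)\le e^{-L/(8\varepsilon_w^2)}.$$

Put $\gamma=w_\infty/\sqrt{L^2v_m+L\beta_*^2/2}$. By (9),
$$\mathbb P(q^+(T^\star)\le x)\ge\mathbb P(q^-(T^\star)\le x-\gamma)-\mathbb P(Y<L/2)\ge x-\gamma-e^{-L/(8\varepsilon_w^2)}.$$
Subtracting $1/n$ for the event $N>n$ proves the lower bound. □

### B.5 Proof of the Asymptotic Margin (Theorem 6.1)

Write $N'=\min(N,n)$ and $u(t)=1-F_{\rm test}(t)$, and define
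$$\bar Z(t):=\frac1L\sum_{k\le N'}Z_k(t),\qquad s(t)^2:=\frac{\sigma^2(u(t))}n+\frac{\beta(1-\beta)}m.$$
The function $\sigma^2$ is $\varepsilon_w$-Lipschitz and takes values in $[\beta_*^2,\varepsilon_w]$. Thus $s(t)$ is continuous and uniformly comparable to $s_{n,m}$.

We have $L/n\to1$ and $N'-L=O_{\mathbb P}(\sqrt n)$. The functions $Z_k(t)$ and $Z_k(t)^2$, indexed by $t$, form bounded VC-subgraph classes. Hence
$$\sup_t|\bar Z(t)-(u(t)-\beta)|=O_{\mathbb P}(n^{-1/2}),\qquad \sup_t\Big|\frac1L\sum_{k\le N'}Z_k(t)^2-\sigma^2(u(t))\Big|=o_{\mathbb P}(1). \tag{13}$$

Given the data, the Berry–Esseen error for $\sum_kZ_k(t)E_k$ is at most a constant times $\varepsilon_w(\sum_kZ_k(t)^2)^{-1/2}$. This is $o_{\mathbb P}(1)$ uniformly in $t$. Also, $\sqrt m(U^*-\beta)$ converges in law to $\mathcal N(0,\beta(1-\beta))$.

Kolmogorov distance is subadditive under independent sums, and the test weight contributes $O_{\mathbb P}(1)=o_{\mathbb P}(Ls_{n,m})$. With $\Phi$ the standard normal CDF, it follows that
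$$\sup_t\big|q^+(t)-\Phi\big(\bar Z(t)/s(t)\big)\big|=o_{\mathbb P}(1).$$

In particular, $\hat t$ is finite with probability tending to one, and then $q^+(\hat t)\le\delta-1/n<q^+(\hat t-)$. Scores with positive weight are almost surely distinct, so the jumps of $\bar Z$ are at most $\varepsilon_w/L=o(s_{n,m})$. Therefore $\bar Z(\hat t)/s(\hat t)\to-z_{1-\delta}$ in probability. By (13), $u(\hat t)-\beta=O_{\mathbb P}(s_{n,m})$, and so $s(\hat t)/s_{n,m}\to1$ in probability.

Finally,
$$\hat\alpha-\beta=\frac{(1-\beta)w_\infty+L\bar Z(\hat t)+\sum_{N'<k\le n}Z_k(\hat t)}{w_\infty+\sum_{k\le n}W_k}.$$
Given $N'$ and the points used, the last sum in the numerator has mean $(n-N')(u(\hat t)-\beta)$ and variance at most $\varepsilon_w(n-N')$. Since $n-N'=o_{\mathbb P}(n)$, this sum is $o_{\mathbb P}(ns_{n,m})$. The denominator is $n(1+o_{\mathbb P}(1))$, and the theorem follows. □
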